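# Continuation Path without Correction Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathwise Lasso solvers guess a working set from the current residual, solve the next problem on that set, and then repair the guess by checking the optimality conditions. We ask how errors accumulate when the repair is never performed. For the working set of Ndiaye and Takeuchi and for the sequential strong rule, we determine the worst-case error over all designs, up to absolute constants. On a geometric grid of relative step $h\to0$, it is of order $h^{2/3}$. If selected features are never discarded, it falls to order $h^2$, and a dual certificate is available at no extra pass over the data. This variant also keeps the linear convergence of the corrected continuation path, up to a critical rate whose order we identify. The original rules have no dimension-free linear rate, however slowly the parameter approaches its target.

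## 1 Introduction

Most solvers for sparse regression work on a few features at a time. The standard example is the Lasso [2]. Given $y\in\mathbb R^n$ and $X=[X_1,\dots,X_p]\in\mathbb R^{n\times p}$, it is the problem
$$\min_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1 .$$
A pathwise solver [3] approaches $\lambda$ through a grid $\lambda_0>\lambda_1>\cdots$, and uses the solution $\beta_t$ at $\lambda_t$ to predict the features needed at $\lambda_{t+1}$. The sequential strong rule [4] keeps those with $|X_j^\top(y-X\beta_t)|\ge2\lambda_{t+1}-\lambda_t$. Ndiaye and Takeuchi [1] use the threshold $\lambda_{t+1}$, and design a grid along which the duality gap of the target problem decreases linearly. Both rules can miss active features. Each restricted solve is therefore followed by a correction on the full problem, and the guarantee of [1] concerns the corrected iterates.

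Existing analyses say little about what happens without this correction. The strong rule never fails when $(X^\top X)^{-1}$ is diagonally dominant, but it can fail otherwise [4]. Safe rules [5, 6] avoid mistakes by using a wider margin. The $O(1/\sqrt\epsilon)$ bounds on the size of an $\epsilon$-approximate path [7, 8, 9] assume that the full problem is solved accurately at every grid point. The homotopy guarantees of [10, 11] require restricted eigenvalue conditions. Stagewise methods [14] have guarantees with one coordinate step per grid point, but do not solve restricted problems. The closest work is the Blitz algorithm of Johnson and Guestrin [12, 13]. For a fixed $\lambda$, it builds working sets from an auxiliary feasible dual point so that every subproblem reduces the gap. We borrow this device for our main upper bound.

Our question is whether the uncorrected path corrects itself. A feature missed at one step is detected at the next. By then, however, the parameter has moved, and the new prediction is made from a wrong residual.

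**Contributions.** Let $\Lambda=\|y\|\max_j\|X_j\|/\lambda$. On the grid $\lambda_{t+1}=(1-h)\lambda_t$, we show that the worst-case optimization error, divided by $\|y\|^2$, is of order
$$\min\{(h\Lambda^2)^{2/3},\,1\}\qquad\text{or}\qquad\min\{(h\Lambda^2)^2,\ (h^3\Lambda^2)^{2/5},\,1\},$$
according to whether the working sets are rebuilt or accumulated. On the grid of [1] with rate $r$, accumulation preserves the linear convergence guarantee within a factor $4$ when $r\le1/(216\Lambda^2)$. It can lose a factor $\exp(c(r\Lambda^2)^{1/3})$ when $r\Lambda^2$ is large. Rebuilding can lose an unbounded factor for every $r$. To our knowledge, these are the first error bounds for the unchecked rules that hold for every design.

**Notation.** The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. The convex conjugate of $f$ is $f^*$.

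**Regularity assumption.** Our upper bounds hold for the losses considered in [1]:

(A) $f:\mathbb R^n\to\mathbb R$ is $\nu$-smooth and $\mu$-strongly convex, and $\inf f=0$.

The Lasso has $\mu=\nu=1$, and all our lower bounds are Lasso instances.

## 2 Problem Setup

The primal and dual objectives are
$$P_\lambda(\beta)=f(X\beta)+\lambda\|\beta\|_1,\qquad D_\lambda(\theta)=-f^*(-\lambda\theta).$$
We call $\theta$ *feasible* if $\|X^\top\theta\|_\infty\le1$, and write $\hat\beta^{(\lambda)},\hat\theta^{(\lambda)}$ for optimal solutions. For feasible $\theta$,
$$\mathrm{Err}_\lambda(\beta):=P_\lambda(\beta)-P_\lambda(\hat\beta^{(\lambda)})\le P_\lambda(\beta)-D_\lambda(\theta)=:\mathrm{Gap}_\lambda(\beta,\theta),$$
with equality at $\theta=\hat\theta^{(\lambda)}$.

A grid is a sequence $\|X^\top\nabla f(0)\|_\infty=\lambda_0>\lambda_1>\cdots\ge\lambda$, with relative steps $h_t=1-\lambda_{t+1}/\lambda_t$. We study two grids.

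- The *geometric grid* has $h_t=h$ and ends at $\lambda_T=\lambda$.
- The *linear-rate grid* of [1, Section 3.1] has a parameter $r\in(0,1)$. With $q=\sqrt{1-r}$, it is defined by $d_t:=1-\lambda/\lambda_t=q^td_0$.

Fix $\omega\in[1,2]$. The value $\omega=1$ gives the rule of [1], and $\omega=2$ gives the strong rule.

> **Algorithm 1: Uncorrected continuation path.** Set $\beta_0=0$ and $\mathcal W_0=\emptyset$. For $t=0,1,\dots$:
>
> 1. Let $\theta_t=-\nabla f(X\beta_t)/\lambda_t$ and select $\mathcal S_t=\{j:|X_j^\top\theta_t|\ge1-\omega h_t\}$.
> 2. Set $\mathcal W_{t+1}=\mathcal S_t$ (*forgetful rule*) or $\mathcal W_{t+1}=\mathcal W_t\cup\mathcal S_t$ (*cumulative rule*).
> 3. Let $\beta_{t+1}$ minimize $P_{\lambda_{t+1}}$ among vectors supported in $\mathcal W_{t+1}$.

Each step costs one product with $X^\top$ and one restricted solve. The vectors $\theta_t$ are uniquely determined, but need not be feasible. Our bounds depend on the data only through
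$$B=\sqrt{\frac{2\nu f(0)}{\mu}},\qquad \Lambda=\frac{\sqrt\nu\,B\max_j\|X_j\|}{\lambda},\qquad \Lambda_t=\frac{\lambda}{\lambda_t}\Lambda\in[1,\Lambda].$$
For the Lasso, $B=\|y\|$.

## 3 Uncorrected Continuation with Linear Rate

Each step first moves the parameter, which adds error, and then solves a subproblem, which removes some. The first effect is controlled by a variant of the warm start bound of [9].

**Lemma 1 (Warm start).** *Under (A), for all $\beta$, all feasible $\theta$ and all $\lambda',\lambda''>0$,*
$$\sqrt{2\,\mathrm{Gap}_{\lambda''}(\beta,\theta)}\le\sqrt{2\max(1,\lambda''/\lambda')\,\mathrm{Gap}_{\lambda'}(\beta,\theta)}+|\lambda''-\lambda'|\,\frac{\|\theta\|}{\sqrt\mu}.$$

The subproblem does at least as well as a Frank–Wolfe type step [15], which gives a first bound.

**Proposition 2 (Forgetful rule).** *Under (A), if $h_t\le h$ for all $t$, then $\mathrm{Err}_{\lambda_t}(\beta_t)\le2B^2(h\Lambda^2)^{2/3}$.*

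The cumulative rule has more structure. A feature outside $\mathcal W_{t+1}$ satisfied its dual constraint with a margin at every earlier step, so it has a margin at every average of $\theta_0,\dots,\theta_t$. This margin can absorb the next violation. Fix $\eta\in[0,1]$, and set $m_t=\max(h_t,\eta)$ and $v_t=\max(\|X^\top\theta_t\|_\infty-1,0)$. Define
$$z_0=(1-\eta)\theta_0,\qquad z_{t+1}=\frac{v_{t+1}z_t+m_t(1-\eta)\theta_{t+1}}{v_{t+1}+m_t}.$$
The point $z_t$ plays the role of the feasible iterate of Blitz, and the next lemma adapts the cube-root progress estimate of [12]. Here $z_t$ has no influence on the working sets.

**Lemma 3 (Stepwise progress).** *Assume (A), the cumulative rule and nonincreasing steps $h_t$. Then every $z_t$ is feasible. Let $g_t=\sqrt{2\,\mathrm{Gap}_{\lambda_t}(\beta_t,z_t)}/B$. Then $g_0^2\le\eta$, and for every $x>0$,*
$$(g_t+h_t)^2\le\eta+x^2\quad\Longrightarrow\quad g_{t+1}^2\le\eta+\frac{x^2}{1+\big(m_t/(\Lambda_{t+1}x)\big)^{2/3}}.$$

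**Proposition 4 (Cumulative rule).** *Assume the hypotheses of Lemma 3.*

1. *Suppose that each increment $1/\lambda_{t+1}-1/\lambda_t$ is at least $1-1/(216\Lambda^2)$ times the preceding one. With $\eta=0$,*
$$\mathrm{Gap}_{\lambda_{t+1}}(\beta_{t+1},z_{t+1})\le\tfrac12B^2\big(216\,\Lambda_{t+1}^2h_t\big)^2 .$$
2. *On the geometric grid, the first part applies, and also $\mathrm{Err}_{\lambda_t}(\beta_t)\le11B^2(h^3\Lambda^2)^{2/5}$.*

Lemma 1 extends these bounds between grid points. A certified path of accuracy $\epsilon B^2$ therefore takes $O(\Lambda^2\log(\lambda_0/\lambda)/\sqrt\epsilon)$ uncorrected steps. The dependence on $\epsilon$ matches that of the corrected paths in [7, 8, 9]. The first part also allows slowly shrinking steps, which covers the grid of [1].

**Proposition 5 (Linear convergence).** *Assume (A), and run the cumulative rule on the linear-rate grid with $r\le1/(216\Lambda^2)$. With $\eta=0$, for every $t$,*
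$$\mathrm{Gap}_\lambda(\beta_t,z_t)\le(1+216\Lambda^2r)^2\,(1-r)^t\,\tfrac12B^2d_0^2 .$$

For the Lasso, $\frac12B^2d_0^2=\mathrm{Gap}_\lambda(\beta_0,\theta_0)$. We thus recover the linear convergence bound of [1] within a factor at most $4$, without solving any full problem.

**Remark (Selected features).** The point $\theta_t$ maximizes the $\lambda_t^2/\nu$-strongly concave function $D_{\lambda_t}$ over a convex set containing $\hat\theta^{(\lambda_t)}$. Hence $\|\theta_t-\hat\theta^{(\lambda_t)}\|^2\le2\nu\,\mathrm{Err}_{\lambda_t}(\beta_t)/\lambda_t^2$. On the geometric grid, the cumulative rule therefore selects $j$ at time $t$ only if $|X_j^\top\hat\theta^{(\lambda_t)}|\ge1-218\Lambda^3h$. As $h\to0$, it stores only features that come close to being active on the exact path.

## 4 Worst-Case Designs

All the preceding bounds have the right order. Let $\mathcal E(h,\Lambda)$ be the supremum of $\mathrm{Err}_{\lambda_T}(\beta_T)/\|y\|^2$ on the geometric grid. The supremum runs over all $n,p,T$ and all Lasso instances with $\|y\|\max_j\|X_j\|/\lambda_T\le\Lambda$.

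**Proposition 6 (Geometric grid).** *For $\omega\in[1,2]$, $h\le c$ and $\Lambda\ge C$,*
$$\mathcal E_{\rm forgetful}(h,\Lambda)\asymp\min\{(h\Lambda^2)^{2/3},1\},\qquad \mathcal E_{\rm cumulative}(h,\Lambda)\asymp\min\{(h\Lambda^2)^2,(h^3\Lambda^2)^{2/5},1\}.$$

**Proposition 7 (Linear-rate grid).** *Let $\omega\in[1,2]$ and $r\in(0,1)$.*

1. *If $r\Lambda^2\ge C$, there are a Lasso instance with parameter at most $\Lambda$ and a time $t$ at which the cumulative rule has*
$$\mathrm{Err}_\lambda(\beta_t)\ge\exp\!\big(c(r\Lambda^2)^{1/3}\big)\,(1-r)^t\,\mathrm{Gap}_\lambda(\beta_0,\theta_0).$$
2. *There is $c_r>0$ such that, for infinitely many $t$, the forgetful rule has $\mathrm{Err}_\lambda(\beta_t)\ge c_rt^{-4}\|y\|^2$ on some Lasso instance with $\Lambda\le C$. The instance depends on $t$.*

### 4.1 Features Revealed One at a Time

Against the cumulative rule we use a chain, in the spirit of Nesterov's hard quadratic [16]. Each feature stays just below the threshold until its predecessor has entered. Every link needs some slack to stay below the threshold, and this limits the useful length of the chain to order $\Lambda^2$ on the geometric grid.

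This limit comes from looking ahead to $\lambda_{t+1}$. With the threshold $\lambda_t$, that is $\omega=0$, the same construction gives a relative error of at least $c\min\{(h^3\Lambda^2)^{2/5},1\}$. Second-order accuracy therefore needs both memory and look-ahead.

### 4.2 Features Selected in Alternation

Against the forgetful rule we use pairs of features that are useful only together. The residual oscillates, so a pair that is not yet active never has both members selected until its turn comes. Each newly active pair produces the next oscillation. The oscillation starts from an exact solution and grows with the error.

The lower bounds persist if one also keeps every feature that has ever had a nonzero coefficient. The gain of the cumulative rule comes from remembering features that were selected and then left unused.

## 5 Discussions

The correction step can be dropped at a cost that does not depend on the dimensions or on the spectrum of the design. If selected features are kept, a grid refined by a factor of order $\Lambda^2$ recovers the guarantees of the corrected path, and this factor is necessary at high accuracy. If they are discarded, accuracy $\epsilon$ can require a step of order $\epsilon^{3/2}$ in place of $\epsilon^{1/2}$.

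These are worst-case statements, and they are informative only for fine grids when $\Lambda$ is large. We assumed exact restricted solves, did not optimize constants, and make no claim about running time. We also leave open whether the cumulative rule retains some slower dimension-free linear rate when $r\Lambda^2$ is large.

## 6 Appendix

### 6.1 Upper bounds

Let $\beta$ minimize $P_{\lambda'}$ among vectors supported in a set $\mathcal W$, and let $\theta=-\nabla f(X\beta)/\lambda'$. The optimality conditions give $|X_j^\top\theta|\le1$ on $\mathcal W$, with $X_j^\top\theta=\operatorname{sign}\beta_j$ on the support. Since $\|\nabla f\|^2\le2\nu f$, it follows that
$$P_{\lambda'}(\beta)=D_{\lambda'}(\theta)\le f(0)\le B^2/2,\qquad \lambda'\|\theta\|\le\sqrt\mu\,B. \tag{1}$$
For $\beta'$ supported in $\mathcal W$, the difference $P_{\lambda'}(\beta')-P_{\lambda'}(\beta)$ dominates the Bregman divergence of $f$ between $X\beta'$ and $X\beta$. By [16, Theorem 2.1.5],
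$$P_{\lambda'}(\beta')-P_{\lambda'}(\beta)\ge\|\nabla f(X\beta')-\nabla f(X\beta)\|^2/(2\nu). \tag{2}$$
Under both rules, $\beta_t$ is supported in $\mathcal S_t\subset\mathcal W_{t+1}$.

**Proof of Lemma 1.** Write $\mathrm{Gap}_a(\beta,\theta)=\psi(a)+aR$, where
$$\psi(a)=f(X\beta)+f^*(-a\theta)+a\langle\theta,X\beta\rangle,\qquad R=\|\beta\|_1-\langle\theta,X\beta\rangle\ge0.$$
The function $\psi$ is nonnegative on $\mathbb R$ and $L^2$-smooth with $L=\|\theta\|/\sqrt\mu$. Hence $|\psi'|\le L\sqrt{2\psi}$, and so $2\psi(\lambda'')\le(\sqrt{2\psi(\lambda')}+L|\lambda''-\lambda'|)^2$. The triangle inequality in $\mathbb R^2$ gives
$$\sqrt{2\psi(\lambda'')+2\lambda''R}\le\sqrt{2\psi(\lambda')+2\lambda''R}+L|\lambda''-\lambda'|.\qquad\square$$

**Proof of Proposition 2.** Put $e_t=\sqrt{2\,\mathrm{Err}_{\lambda_t}(\beta_t)}/B$, $H=\mathrm{Err}_{\lambda_{t+1}}(\beta_t)\le B^2/2$ and $x=\sqrt{2H}/B$. Lemma 1 with $\theta=\hat\theta^{(\lambda_t)}$ and (1) give $x\le e_t+h$.

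Let $b$ be $\hat\beta^{(\lambda_{t+1})}$ with its entries outside $\mathcal W_{t+1}$ set to zero. The removed indices satisfy $|X_j^\top\nabla f(X\beta_t)|<\lambda_{t+1}$. Convexity of $f$ therefore yields
$$\langle\nabla f(X\beta_t),X(b-\beta_t)\rangle+\lambda_{t+1}(\|b\|_1-\|\beta_t\|_1)\le-H .$$
By (1), both $\ell_1$ norms are at most $B^2/(2\lambda)$, so $\nu\|X(b-\beta_t)\|^2\le\Lambda^2B^2$. Compare $\beta_{t+1}$ with $\beta_t+a(b-\beta_t)$ for $a=H/(\Lambda^2B^2)\le1$. Smoothness gives $\mathrm{Err}_{\lambda_{t+1}}(\beta_{t+1})\le H-H^2/(2\Lambda^2B^2)$, and thus
$$e_{t+1}\le x-x^3/(8\Lambda^2).$$
Let $e^*=2(h\Lambda^2)^{1/3}$. If $x\le e^*$, then $e_{t+1}\le e^*$. Otherwise $e_{t+1}\le x-h\le e_t$. Since $e_0=0$, we have $e_t\le e^*$ for all $t$. $\square$

**Proof of Lemma 3.** Write $v=v_{t+1}$ and $a=m_t/(m_t+v)$. The point $z_t$ is a convex combination of the $(1-\eta)\theta_i$, $i\le t$. The point $z_0$ is feasible, and we argue by induction.

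For $j\in\mathcal W_{t+1}$, both $z_t$ and $\theta_{t+1}$ satisfy constraint $j$. For $j\notin\mathcal W_{t+1}$, we have $|X_j^\top\theta_i|<1-h_t$ for all $i\le t$, so $|X_j^\top z_t|\le1-m_t$. Thus
$$|X_j^\top z_{t+1}|\le(1-a)(1-m_t)+a(1+v)=1,$$
and $z_{t+1}$ is feasible.

Concavity, $D_{\lambda_t}(0)=0$ and (1) give
$$P_{\lambda_t}(\beta_t)-D_{\lambda_t}((1-\eta)\theta_t)\le\eta B^2/2. \tag{3}$$
In particular, $g_0^2\le\eta$.

Next, $\lambda_t\|z_t\|\le\sqrt\mu B$ by (1), so Lemma 1 gives $\mathrm{Gap}_{\lambda_{t+1}}(\beta_t,z_t)\le B^2(g_t+h_t)^2/2$. If $v>0$, some $j\notin\mathcal W_{t+1}$ has
$$|X_j^\top\nabla f(X\beta_{t+1})|=\lambda_{t+1}(1+v),\qquad |X_j^\top\nabla f(X\beta_t)|<\lambda_{t+1}.$$
By (2), the restricted solve decreases $P_{\lambda_{t+1}}$ by at least $B^2v^2/(2\Lambda_{t+1}^2)$. This also holds for $v=0$. Combining these bounds with (3) at time $t+1$ and the concavity of $D_{\lambda_{t+1}}$, we obtain
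$$g_{t+1}^2-\eta\le(1-a)\Big(x^2-\frac{v^2}{\Lambda_{t+1}^2}\Big)=x^2\cdot\frac{V}{V+\varepsilon^3}\cdot(1-V^2),$$
where $V=v/(\Lambda_{t+1}x)$ and $\varepsilon^3=m_t/(\Lambda_{t+1}x)$. If $V\le\varepsilon$, the middle factor is at most $1/(1+\varepsilon^2)$. If $V>\varepsilon$, the last factor is at most $1/(1+\varepsilon^2)$. $\square$

**Proof of Proposition 4.** *Part 1.* Let $N_t=216\Lambda_{t+1}^2$. We show by induction that $g_t\le(N_t-1)h_t$, starting from $g_0=0$. Apply Lemma 3 with $x=N_th_t$, and use $(1+s)^{-1/2}\le1-s/3$ on $[0,1/2]$:
$$g_{t+1}\le N_th_t(1+6/N_t)^{-1/2}\le(N_t-2)h_t .$$
This implies the stated bound. The increments in the hypothesis equal $h_t/\lambda_{t+1}$, so
$$(N_{t+1}-1)h_{t+1}\ge(N_t-1)\frac{\lambda_{t+1}}{\lambda_{t+2}}h_{t+1}\ge(N_t-1)\Big(1-\frac1{N_t}\Big)h_t\ge(N_t-2)h_t .$$
This closes the induction.

*Part 2.* On the geometric grid the increments increase, so Part 1 applies. Let $\eta=(7h\Lambda^{2/3})^{6/5}\le11(h^3\Lambda^2)^{2/5}$. If $\eta>1$, the claim follows from (1).

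Otherwise, suppose $g_t^2\le2\eta$. Since $h\le\sqrt\eta$, Lemma 3 applies with $x^2=\eta(1+4h/\sqrt\eta)\le5\eta$. Moreover,
$$\big(m_t/(\Lambda_{t+1}x)\big)^{2/3}\ge\big(\eta/(5\Lambda^2)\big)^{1/3}\ge4h/\sqrt\eta .$$
Hence $g_{t+1}^2\le2\eta$. By induction, $\mathrm{Err}_{\lambda_t}(\beta_t)\le\eta B^2$ for all $t$. $\square$

**Proof of Proposition 5.** The steps $h_t=(1-q)d_t\lambda_{t+1}/\lambda$ decrease, and consecutive increments of $1/\lambda_t$ have ratio $q\ge1-r$. In the stated range of $r$ we have $(1-q)/q\le r$. Proposition 4 thus gives
$$g_{t+1}\le216\Lambda^2(1-q)d_t\le216\Lambda^2r\,d_{t+1}.$$
Finally, Lemma 1 gives $\sqrt{2\,\mathrm{Gap}_\lambda(\beta_t,z_t)}\le B(g_t+d_t)$. $\square$

### 6.2 From polyhedra to Lasso instances

Both constructions follow the exact path up to a time $t_*$. For $i\ge-t_*$, set
$$s_i=\frac{\lambda_{t_*}}{\lambda_{t_*+i}}-1,\qquad \bar h_i=h_{t_*+i}=\frac{s_{i+1}-s_i}{1+s_{i+1}},\qquad \sigma=-s_{-t_*}=1-\frac{\lambda_{t_*}}{\lambda_0}.$$
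We measure the error at time $t_*+k$. Throughout, $\sigma\le10^{-3}$ and $\lambda\ge\lambda_0/2$, as we arrange in Section 6.5.

Consider a vector $u$ with $\|u\|\le1$, a number $K\ge1$, and finitely many affine functions $\ell_j(w)=b_j-\langle A_j,w\rangle$ with
$$b_j\ge0,\qquad\langle A_j,u\rangle\ge0,\qquad\|A_j\|\le K.$$
Let $w_i$, $-t_*\le i\le k$, be points with $w_i=s_iu$ for $i\le0$. Say that $j$ is *selected at time $i$* if $\ell_j(w_i)\le\omega\bar h_i$. Let $J_i$ contain the indices selected at time $i-1$ (forgetful rule) or at any time before $i$ (cumulative rule). Finally, put
$$w(\gamma)=s_ku-\sum_j\gamma_jA_j,\qquad Q(\gamma)=\tfrac12\|w(\gamma)\|^2+\sum_j\gamma_jb_j .$$
Expanding this quadratic gives
$$Q(\gamma)-Q(\gamma')=\sum_j(\gamma_j-\gamma'_j)\,\ell_j(w(\gamma'))+\tfrac12\|w(\gamma)-w(\gamma')\|^2. \tag{4}$$

**Lemma 8 (Embedding).** *Suppose that:*

*(a) $\ell_j(w_i)\le1$ for all $i,j$;*

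*(b) for $1\le i\le k$, we have $\ell_j(w_i)\ge0$ on $J_i$, and $s_iu-w_i=\sum_j\gamma^i_jA_j$ for some $\gamma^i\ge0$ supported in $\{j\in J_i:\ell_j(w_i)=0\}$ with $\|\gamma^i\|_1\le\sigma$.*

*Then there is a Lasso instance with $\|X^\top y\|_\infty=\lambda_0$ and $\Lambda\le4K$ such that, at $t=t_*+k$,*
$$\mathrm{Err}_{\lambda_t}(\beta_t)\ge\tfrac18\|y\|^2\big(Q(\gamma^k)-Q(\gamma)\big)\qquad\text{for all }\gamma\ge0\text{ with }\|\gamma\|_1\le\sigma .$$

*Proof.* Take
$$y=(\lambda_0,\lambda_{t_*}u),\qquad X_0=(1,0),\qquad X_j=(1-b_j-\langle A_j,u\rangle,\ A_j).$$
By (a), $b_j\le1$. Hence $\|X_j\|\le\sqrt2K$ and $\|y\|\le\sqrt2\lambda_0$, which give $\Lambda\le4K$ and $\lambda_t^2\ge\|y\|^2/8$.

For $\theta=(1,u+w)$, we have $X_0^\top\theta=1$ and $X_j^\top\theta=1-\ell_j(w)$. For $i\le0$, all $\ell_j(w_i)$ lie in $[0,1]$. As $y/\lambda_0=(1,u+w_{-t_*})$, this shows $\|X^\top y\|_\infty=\lambda_0$. By (a), if $\theta_{t_*+i}=(1,u+w_i)$, then Algorithm 1 selects feature $0$ and exactly the indices selected at time $i$.

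At $t=t_*+i$, associate with $\gamma\ge0$ the vector $\beta=\lambda_t(\gamma_0,\gamma)$, where
$$\gamma_0=\lambda_0/\lambda_t-1-\sum_j\gamma_j(1-b_j-\langle A_j,u\rangle).$$
Then $\gamma_0\ge0$ if $\gamma=0$, and also if $i\ge0$ and $\|\gamma\|_1\le\sigma$. The residual of $\beta$ is $\lambda_t(1,u+s_iu-\sum_j\gamma_jA_j)$.

Take $\gamma=0$ for $i\le0$ and $\gamma=\gamma^i$ for $i\ge1$. By (a) and (b), the restricted optimality conditions hold. Induction gives $\theta_{t_*+i}=(1,u+w_i)$. At $i=k$, substitution shows that $P_{\lambda_t}(\beta)-\lambda_t^2Q(\gamma)$ does not depend on $\gamma$, which proves the claim. $\square$

The columns can be given equal norms. Replace each $X_j$ by two copies with opposite entries in a new coordinate, on which $y$ vanishes. Splitting each coefficient equally between the copies preserves the residuals, the optimality conditions and the optimal values.

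### 6.3 Features revealed one at a time

**Lemma 9.** *Let $K\ge1$, $k\ge1$, $\tau>0$ and $\bar s\ge s_k$. Suppose that $\bar h_i\le\tau(\bar s-s_i)$ for $i<k$, and*
$$3\tau(\bar s+\sigma)\le1,\qquad24\,\tau\bar s\,k^{3/2}\le Ks_k,\qquad s_k(1+4k^{3/2}/K)\le\sigma .$$
*Then, on some instance with $\Lambda\le4K$, the cumulative rule has $\mathrm{Err}_{\lambda_t}(\beta_t)\ge\|y\|^2s_k^2/128$ at $t=t_*+k$.*

*Proof.* Let $N=2k$ and $u=N^{-1/2}(1,\dots,1)\in\mathbb R^N$, and use the coordinates $x=\sqrt N\,w$. Put $L=K/\sqrt{2N}$ and $\varepsilon=3\tau/L$. Let $L_1=\min(1,L)$ and $L_j=L$ for $j\ge2$. Define
$$\ell_1=-L_1x_1,\qquad \ell_j=L\big((1-\varepsilon)x_{j-1}+\varepsilon\bar s-x_j\big)\quad(2\le j\le N).$$
The hypotheses give $N\varepsilon\bar s\le s_k/2$. In particular $\varepsilon\le1$, and the requirements on $A_j,b_j$ hold.

Set $\pi_1=0$ and $\pi_j=(1-\varepsilon)\pi_{j-1}+\varepsilon\bar s$. This sequence is nondecreasing and bounded by $s_k/2$. For $0\le s\le s_k$ and $1\le m\le N$, let $w^{s,m}$ have coordinates $x_j=\min(s,\pi_j)$ for $j\le m$ and $x_j=s$ for $j>m$. It satisfies constraints $1,\dots,m$, and $su-w^{s,m}=\sum_j\gamma_jA_j$ with
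$$\gamma_j=\frac1{NL_j}\sum_{l\ge j}(1-\varepsilon)^{l-j}(s-x_l)\in[0,s/L_j].$$
If $\gamma_j>0$, then $j\le m$ and $\pi_j<s$, so constraint $j$ is tight. Also $\|\gamma\|_1\le s(1+N/L)\le\sigma$. Every $\ell_j(w^{s,m})$ is at most $3\tau(\bar s-s)$, with equality for $j\ge m+2$.

At times $i\le0$, the constraints $j\ge2$ have slack $3\tau(\bar s-s_i)\in(2\bar h_i,1]$ and are not selected. Constraint $1$ has slack at most $\sigma$ and is selected by time $0$. Inductively, $J_i=\{1,\dots,m_i\}$ and we take $w_i=w^{s_i,m_i}$. No index beyond $m_i+1$ is selected at time $i$, so $m_i\le i$. Conditions (a) and (b) hold.

Let $\gamma$ be the multipliers of $w^{s_k,N}$. The last $k$ coordinates $x_j$ equal $s_k$ for $w_k$ and are at most $s_k/2$ for $w^{s_k,N}$. By (4),
$$Q(\gamma^k)-Q(\gamma)\ge\tfrac12\|w_k-w^{s_k,N}\|^2\ge s_k^2/16 .$$
Lemma 8 concludes. $\square$

### 6.4 Features selected in alternation

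**Lemma 10.** *Let $K\ge1$, let $k$ be odd, and let $N=2k$. Fix an integer $1\le m\le N$ and put $\rho_i=\min(1,m/i)$. Suppose that*
$$s_i\ge\tfrac12s_1\min(i,m)\ \text{ and }\ \bar h_i\le s_1\rho_i^2\quad(1\le i\le N),\qquad s_{2i}\le3s_i\quad(1\le i\le k),$$
*and that $s_N\max(1,\sqrt m/K)\le\sigma/2$. Then, on some instance with $\Lambda\le CK$, the forgetful rule has $\mathrm{Err}_{\lambda_t}(\beta_t)\ge c\|y\|^2s_k^2(m/N)^4$ at $t=t_*+k$.*

*Proof.* We first prescribe the trajectory, and then build constraints that produce it. The hypotheses imply $s_j\le3s_{j-1}$ for $2\le j\le N$.

*Step 1: auxiliary vectors.* The weights $a_l=\frac14(l^{-3/2}+1/N)\rho_l^2$, $1\le l\le N$, are nonincreasing and satisfy $\sum_la_l/\rho_l^2\le1$.

We use a square-root block factorization of the triangular all-ones matrix. Let $(\mathbf f_l),(\mathbf g_l)$ be jointly orthonormal and let $b(i)=\lfloor\sqrt i\rfloor$. For $i\ge1$ and $j\ge2$, set
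$$\chi_i=\sum_{0\le l<b(i)}\mathbf f_l+\sum_{b(i)^2\le l\le i}\mathbf g_l,\qquad \chi'_j=\mathbf f_0-\mathbf f_{b(j-1)}-\mathbf g_{j-1}.$$
Then $\|\chi_i\|^2\le4\sqrt i$ and $\|\chi_j'\|^2=3$. The product $\langle\chi'_j,\chi_i\rangle$ equals $1$ if $i\le j-2$, and $0$ otherwise.

With $(\mathbf e_l)$ the standard basis of $\mathbb R^N$, define the three-block vectors
$$\phi_i=\frac{s_i}8\Big(\sqrt{a_i}\,\mathbf e_i,\ \ \sum_{l=i}^N\frac{a_l}{\rho_l}\mathbf e_l,\ \ \frac{\rho_i}{4i}\chi_i\Big).$$
Each block in the parentheses has nonnegative coordinates and squared norm at most $a_i$. Let $\zeta_i=(\phi_i,0)$ for even $i$ and $\zeta_i=(0,\phi_i)$ for odd $i$. Then
$$\|\zeta_i\|^2\le s_i^2a_i/16,\qquad\langle\zeta_i,\zeta_j\rangle\ge0,\qquad\langle\zeta_i,\zeta_j\rangle=0\ \text{ if }i-j\text{ is odd}. \tag{5}$$

*Step 2: the trajectory.* In a further orthogonal space, take orthogonal vectors $u_l$ with $\|u_l\|^2=a_l$, and let $u=\sum_lu_l$. For $1\le i\le N$, set
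$$w_i=\sum_{l<i}\frac{s_l}8u_l+\frac{s_i}4u_i+s_i\sum_{l>i}u_l+\zeta_i,\qquad \xi_i=s_iu-w_i .$$
The coefficient of $u_l$ in $\xi_i$ lies in $[\frac78s_i,s_i]$ for $l<i$, equals $\frac34s_i$ for $l=i$, and vanishes for $l>i$. By (5), both $\|w_i\|$ and $\|\xi_i\|$ are at most $s_i$.

Let $M(j,i)=\langle\xi_j,w_j-w_i\rangle/s_j$. Then $M(j,j)=0$ and $|M(j,i)|\le2\sigma$. We need five further estimates, each using (5).

For $i>j$, only $u_j$ and the $\zeta$ terms contribute, so
$$M(j,i)\ge\big(\tfrac3{32}-\tfrac1{16}\big)s_ja_j>0. \tag{6}$$
For $j\ge2$, the coefficients of $u_1,\dots,u_j$ in $w_j-w_{j-1}$ are nonpositive and $\zeta_j\perp\zeta_{j-1}$, so
$$M(j,j-1)\le0. \tag{7}$$
For $1\le i<j$, the points $w_i$ and $w_j$ agree along $u_l$ for $l<i$, and all coefficients of $w_i$ along the $u_l$ are at most $s_i$. The contribution $\frac3{16}s_j^2a_j$ of $u_j$ to $\langle\xi_j,w_j\rangle$ exceeds $\|\zeta_j\|^2$. Hence
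$$M(j,i)\ge-s_i\sum_{l=i}^ja_l. \tag{8}$$
Since $w_0=0$,
$$M(j,0)\ge\tfrac1{10}\sum_{l\le j}s_la_l\ge\tfrac1{80}s_1\sqrt{\min(j,m)},\qquad M(1,0)\le\tfrac3{16}s_1. \tag{9}$$
Finally, $\zeta_k\perp\zeta_N$. The coefficients of $w_k-w_N$ along the $u_l$ are nonnegative, and at least $s_k/4$ for $l>k$. Hence
$$-M(N,k)\ge\tfrac3{16}s_k\sum_{l>k}a_l\ge\tfrac3{128}s_k\rho_N^2=:\alpha. \tag{10}$$

*Step 3: the constraints.* Let $L_1=1$ and $\psi_1=0$. For $2\le j\le N$, let $L_j=160\min\big(1,K/\sqrt{\min(j,m)}\big)$ and
$$\psi_j=\Big(\kappa_j\mathbf e_{j-1},\ \ 24L_j\sum_{l\le j-2}\rho_l\mathbf e_l,\ \ 192\chi'_j\Big).$$
Here $\kappa_j$ is chosen so that $\langle\psi_j,\phi_{j-1}\rangle=-L_jM(j,j-1)$. By (7) and (8), $0\le\kappa_j\le16L_j$. We have $\langle\psi_j,\phi_i\rangle=0$ for $i\ge j$. For $1\le i\le j-2$,
$$\langle\psi_j,\phi_i\rangle=3L_js_i\sum_{l=i}^{j-2}a_l+\frac{6s_i\rho_i}i\ \ge\ -L_jM(j,i)+3\bar h_i, \tag{11}$$
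by (8), the monotonicity of $a_l$, and the hypotheses on $s_i$ and $\bar h_i$.

Pair $j$ consists of the two constraints
$$\ell_{j,\pm}(w)=\frac{L_j}{s_j}\langle\xi_j,w_j-w\rangle\pm\langle(\psi_j,-\psi_j),w\rangle .$$
Their slacks at $w_i$ are $L_jM(j,i)$ for $i\le0$, and $L_jM(j,i)\pm(-1)^i\langle\psi_j,\phi_i\rangle$ for $i\ge1$. Each of these terms is at most $320\sigma$ in absolute value, so (a) holds.

The constants $b_{j,\pm}=L_jM(j,0)$ and the products $\langle A_{j,\pm},u\rangle=L_j\langle\xi_j,u\rangle/s_j$ are nonnegative. Since $\sum_{l\le j}\rho_l^2\le2\min(j,m)$, we have $\|A_{j,\pm}\|\le CK$.

*Step 4: the rule follows the trajectory.* Pair $i$ is tight at $w_i$, and
$$\xi_i=\frac{s_i}{2L_i}(A_{i,+}+A_{i,-}),\qquad \frac{s_i}{L_i}\le\frac\sigma2 .$$
For (b), it remains to check two facts for each $0\le i<k$: both members of pair $i+1$ are selected at time $i$, and every constraint selected at time $i$ holds at $w_{i+1}$.

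For $i=0$, we have $s_1/2\le\bar h_0<s_1$. By (9), pair $1$ is selected and no other constraint is.

For $i\ge1$, the slacks of pair $i+1$ at $w_i$ are $0$ and $2L_{i+1}M(i+1,i)\le0$, so both members are selected. All pairs $j\le i+1$ hold at $w_{i+1}$, by (6). For $j\ge i+2$, inequality (11) shows that the member of sign $(-1)^i$ is not selected. The other member has positive slack at $w_{i+1}$ if $j\ge i+3$, again by (11). It has zero slack if $j=i+2$, by the choice of $\kappa_j$. This proves (b).

*Step 5: the error.* Obtain $\gamma$ from $\gamma^k$ by adding $\alpha/(2L_N)$ to both members of pair $N$. Then $\|\gamma\|_1\le\sigma$. By (4) and (10),
$$Q(\gamma)-Q(\gamma^k)\le\alpha M(N,k)+\alpha^2/2\le-\alpha^2/2 .$$
Lemma 8, with $CK$ in place of $K$, concludes. $\square$

By (6), retaining the earlier pairs does not change this trajectory. The only constraint of the working set outside pair $i$ that can be tight at $w_i$ belongs to pair $i+1$. Its multiplier must vanish, because among the tight constraints only its normal has a component along $u_{i+1}$. This justifies the claim of Section 4.2 about previously nonzero coefficients.

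### 6.5 Lower bounds on the two grids

**Proof of Proposition 6.** The upper bounds are Propositions 2 and 4, together with (1). For the lower bounds, take $h$ small and choose $t_*$ with $\sigma\in[\frac12 10^{-3},10^{-3}]$. Here $s_i=(1-h)^{-i}-1$, so
$$ih\le is_1\le s_i\le2ih\quad(0\le i\le1/(2h)),\qquad s_{2i}=s_i(2+s_i).$$
We stop at $T=t_*+k$, and use the same formula for $s_i$ when $i>k$. Both lemmas require $s_k\le\sigma$, so $\lambda_T\ge\lambda_0/2$. Take $K=c\Lambda$.

For the cumulative rule, apply Lemma 9 with $\bar s=1$ and $\tau=2h$. Its conditions hold for some
$$k\asymp\min\{K^2,(K/h)^{2/5},1/h\}.$$
For the forgetful rule, apply Lemma 10 with $m=N$. Its conditions hold for some odd
$$k\asymp\min\{(K/h)^{2/3},1/h\}.$$
In both cases the error is at least $c\|y\|^2(kh)^2$, which is the stated order. $\square$

When $\omega=0$, any positive slack prevents selection. The proof of Lemma 9 then works with arbitrarily small $\tau$, and the restriction $k\le cK^2$ disappears. This gives the bound stated in Section 4.1.

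**Proof of Proposition 7.** Take $\lambda=(1-10^{-3})\lambda_0$ and $\bar s=\lambda_{t_*}/\lambda-1$. Then
$$s_i=\bar s(1-q^i),\qquad d_{t_*+i}\le\bar sq^i .$$
As $t_*\to\infty$, we have $\bar s\to0$ and $\sigma\uparrow10^{-3}$. Lemma 1 with $\lambda'=\lambda$, $\lambda''=\lambda_t$ and $\theta=\hat\theta^{(\lambda)}$ gives
$$\mathrm{Err}_\lambda(\beta_t)\ge\tfrac14\mathrm{Err}_{\lambda_t}(\beta_t)-d_t^2\|y\|^2. \tag{12}$$

*Part 1.* Let $K=\Lambda/4$, $\tau=2r$ and $k=\lfloor(K/(96r))^{2/3}\rfloor$. We have $\bar h_i\le2(1-q)(\bar s-s_i)\le\tau(\bar s-s_i)$. If $r\Lambda^2\ge C$, then $rk\asymp(r\Lambda^2)^{1/3}$ and $rk\ge2$, so $s_k\ge\bar s/2$. The conditions of Lemma 9 hold once $t_*$ is large. At $t=t_*+k$, (12) yields
$$\mathrm{Err}_\lambda(\beta_t)\ge(cq^{-2k}-1)\,d_t^2\|y\|^2 .$$
Since $q^{-2k}\ge e^{rk}$ and $\frac12d_t^2\|y\|^2=(1-r)^t\,\mathrm{Gap}_\lambda(\beta_0,\theta_0)$, the claim follows after enlarging $C$.

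*Part 2.* Let $K=1$ and $m=\lceil1/(1-q)\rceil$. For $1\le i\le m$, Bernoulli's inequality gives $s_i=s_1\sum_{l=0}^{i-1}q^l\ge s_1i/2$. For all $i\ge1$, we have $s_{2i}\le2s_i$ and
$$\bar h_i\le s_1q^i\le s_1e^{-i/m}\le s_1\rho_i^2 .$$
Fix $t_*$, depending only on $r$, such that $\bar s\sqrt m\le\sigma/2$. For every odd $k\ge m$, Lemma 10 gives an instance with $\Lambda\le C$ and
$$\mathrm{Err}_{\lambda_t}(\beta_t)\ge c\|y\|^2s_1^2k^{-4}\qquad\text{at }t=t_*+k.$$
The last term of (12) decreases geometrically in $k$, so the claim holds for all large odd $k$. $\square$
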